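# Randomized Transpose-Free Methods Can Need Quadratically Many Inner Products to Find a Polynomial Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real matrix $A$ admits a polynomial $p$ of degree $s$ with $p(0)=1$ and $\|p(A)\|\le\epsilon\le1/2$. If $p$ is known, it reduces every residual by the factor $\epsilon$ without any inner products. If $p$ is unknown, GMRES achieves the same reduction with about $s^2/2$ inner products. We prove that this count is optimal in the worst case, up to a constant, among all adaptive randomized methods that multiply by $A$, but not by $A^T$, and observe vectors only through exact inner products. For large $s$ and any budget of matrix-vector products, we construct a very ill-conditioned random matrix of this kind on which $cs^2$ inner products halve the residual with probability at most $1/s$. A superlinear bound persists for nearly orthogonal matrices: for fixed $\epsilon$ and any fixed bound $\kappa>1$ on the condition number, order $s^{5/4}(\log s)^{-3/4}$ matrix-vector products or inner products are necessary in the worst case.

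**Key words.** linear systems, nonnormal matrix, GMRES, polynomial preconditioning, short recurrences, randomized algorithms, lower bounds

**AMS subject classifications.** 65F10, 65F08, 68Q17

## 1. Introduction

Consider a linear system

$$Au=b,\tag{1}$$

where $A\in\mathbb R^{N\times N}$ is nonsingular and $b\ne0$. A polynomial method started from zero produces a residual $p(A)b$ with $p(0)=1$. The best reduction that a single polynomial of degree $s$ can guarantee is

$$\varphi_s(A)=\min\{\|p(A)\|:\ \deg p\le s,\ p(0)=1\},\tag{2}$$

where $\|\cdot\|$ is the 2-norm. This is the rate of optimal polynomial preconditioning, also called ideal GMRES [9].

Applying a known polynomial takes no inner products. GMRES [16] needs no knowledge of the polynomial and does at least as well, but it uses $(s+1)(s+2)/2$ inner products, the information in the Gram matrix of $b,Ab,\dots,A^sb$. For symmetric or orthogonal $A$ that matrix is Hankel or Toeplitz, and $O(s)$ inner products suffice.

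Faber, Joubert, Knill, and Manteuffel [7] asked whether the inner products can be dropped for general matrices without loss of robustness. They found a matrix on which restarted GMRES always converges although $\varphi_s(A)=1$, and Toh [18] widened the gap. In these examples a good polynomial of the given degree does not exist. The authors of [7] also point to a second difficulty, which they leave aside: a good polynomial may exist and yet be expensive to find.

Many algorithms try to avoid this expense. They include BiCG and its descendants, such as IDR with random shadow vectors [17], and hybrid methods that learn a polynomial and then reuse it [6], [11], [13]. We ask whether any such algorithm can attain (2) for all matrices with substantially fewer inner products than GMRES.

We use the following model. A list of vectors $y_0,\dots,y_M\in\mathbb R^N$ *names* the vector $\sum_{j=0}^MA^jy_j$. An *$(M,r)$-method* knows $b$ and works in $r$ rounds. In each round it names two vectors and is told their inner product exactly. At the end it names an approximate solution $u$. Its lists may be arbitrary Borel functions of the earlier answers and of a random seed independent of $A$.

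The model contains every algorithm that performs at most $M$ products with $A$, forms linear combinations, and inspects the results through at most $r$ inner products. Storage and scalar computation are unlimited, and auxiliary vectors may be random or chosen adaptively. Reading an entry of a vector, or applying one row of a sketching matrix [14], counts as an inner product. BiCG is covered at twice its degree, because $\langle g(A^T)y,f(A)b\rangle=\langle y,(gf)(A)b\rangle$. General use of $A^T$ is not covered.

We say that a method *succeeds* if $\|b-Au\|\le\|b\|/2$.

**THEOREM 1.1.** *There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$, $M\ge s$, and $0<\epsilon\le1/2$. There is a random real matrix $A$ of order $N\le(M\log(2/\epsilon))^{42}$, always satisfying $\varphi_s(A)\le\epsilon$, such that for each $b\ne0$ every $(M,r)$-method with $r\le cs^2$ succeeds with probability at most $1/s$.*

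GMRES reduces the residual by $\epsilon$ on each of these matrices in $s$ steps. Its number of inner products is therefore optimal up to a constant, whatever budget $M$ its competitor is given. The matrices of Theorem 1.1 are extremely ill conditioned, but a weaker bound holds for well-conditioned ones.

**THEOREM 1.2.** *Fix $\kappa>1$ and $0<\epsilon\le1/2$. There are $c>0$ and $s_0$, depending on $\kappa$ and $\epsilon$, with the following property. For $s\ge s_0$ there is a random real matrix $A$ of order $N\le s^{18}$, always satisfying $\operatorname{cond}(A)\le\kappa$ and $\varphi_s(A)\le\epsilon$, such that for each $b\ne0$ every $(M,r)$-method with*

$$M,\ r\le c\,s^{5/4}(\log s)^{-3/4}$$

*succeeds with probability at most $1/s$.*

Both theorems apply in particular to the task of finding a polynomial $p$ of degree at most $M+1$ with $p(0)=1$ and $\|p(A)\|\le1/2$, since such a polynomial yields a successful $u$. By averaging, each method also fails with probability at least $1-1/s$ on some fixed matrix.

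The closest classical result is the Faber–Manteuffel theorem [8]. It excludes short recurrences of a prescribed form that produce exactly optimal iterates. It does not exclude approximate optimality, additional matrix-vector products, or randomization.

Lower bounds for randomized linear solvers have been proved by Dereziński, Epperly, and Meyer [5] and by Chen et al. [3]. These bounds count matrix-vector products, of which our matrices require only $s$. Lower bounds are also known for bilinear and linear measurements of a matrix [10], [15], including a quadratic bound for linear systems over finite fields [4]. Those models do not allow powers of $A$ inside a measurement. With powers, a generic system of order $N$ can be solved from $2N$ inner products, as in Wiedemann's algorithm [19].

Our matrices hide order $s$ coefficients of $p$, which must be found to many digits. Counting digits does not prove a lower bound, because one exact inner product can carry arbitrarily many of them. It does so, however, only when some combination of the measurements nearly cancels. We show that a few cancellations reveal little, while many cancellations give the hidden coefficients an improbably short description.

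The argument borrows two-part coding [1], a volume potential like that of the ellipsoid method, and the random rotations customary in matrix-vector lower bounds [5]. The matrices combine the cyclic shift example of [12] with a diagonal scaling in the spirit of [18].

In §2 we prove a general bound for adaptive measurements of a Gram matrix. In §3 we study a family of weighted cyclic matrices, and in §4 we combine the two to prove the theorems. Consequences and open questions are discussed in §5.

## 2. General results on adaptive inner products

This section does not involve the matrix $A$. All spaces are real and finite dimensional.

### 2.1. A measurement problem

A Euclidean norm or seminorm $\|v\|=\|Lv\|_2$ induces one on symmetric matrices, $\|Q\|=\|LQL^T\|_F$, which we denote by the same symbol. Factoring one map $L$ through another shows that

$$\|v\|'\le a\|v\|\ \text{ for all }v\quad\Longrightarrow\quad\|Q\|'\le a^2\|Q\|\ \text{ for all }Q.\tag{3}$$

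Fix integers $\nu\ge100$ and $1\le m\le\nu$, and a number $\Lambda$ with $2\le\Lambda\le e^\nu$. Let $\mathcal L$ and $\mathcal H$ be Euclidean spaces with $\mu=\dim\mathcal L\le2m$.

Let $\mathcal V$ be the space of triples $v=(g,h,e)$. Here $g$ and $h$ are matrices with a fixed common number of columns, lying in $\mathcal L$ and $\mathcal H$ respectively, and $e$ is a coordinate vector. For a linear map $H:\mathcal L\to\mathcal H$ and a positive definite $\Theta$ on $\mathcal L$, set

$$\|v\|_{H,\Theta}^2=\operatorname{tr}(g^T\Theta g)+\|h-Hg\|_F^2+\|e\|^2.\tag{4}$$

Fix $\Theta_*$ with $\Lambda^{-2}I\preceq\Theta_*\preceq I$, and write $\|v\|_H=\|v\|_{H,\Theta_*}$.

Let $\mathcal V_0$ be spanned by some of the coordinates of $e$. Among the symmetric matrices on $\mathcal V$, let $\mathcal Q_0$ consist of those supported on the $\mathcal V_0\times\mathcal V_0$ block, and let $\mathcal Q$ consist of those vanishing on that block. These two spaces are orthogonal for every norm induced by (4).

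The hidden data are a random parameter $x$ with law $\mathsf P$ and an independent standard Gaussian element $W$ of the space of symmetric $N\times N$ matrices with the Frobenius norm. To each $x$ are attached, in a Borel way, a map $H(x):\mathcal L\to\mathcal H$ and a linear map $\tau_x:\mathcal V\to\mathbb R^N$. For some constant $B$ we assume the following.

* **(H1)** $H(x)$ lies in a finite set $\mathcal X$ of maps of norm at most $1/2$, and $\log|\mathcal X|\le\nu^2$.
* **(H2)** $N\le\nu^B$, and $\nu^{-B}\|v\|_{H(x)}\le\|\tau_xv\|\le\nu^B\|v\|_{H(x)}$ for all $v$.
* **(H3)** The restriction of $\tau_x$ to $\mathcal V_0$ does not depend on $x$.

Define

$$\Gamma(Q)=\operatorname{tr}\big[(I+N^{-4}W)\,\tau_xQ\tau_x^T\big].\tag{5}$$

An *observer* is told the restriction of $\Gamma$ to $\mathcal Q_0$ and then asks adaptively for $r$ further values of $\Gamma$. For $1\le r\le\nu^2$ put

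$$k=\lceil\sqrt{mr}\,\rceil,\qquad \ell=\lfloor4r/k\rfloor+1\le5\nu,\qquad \delta=\nu^{-3},\qquad \xi=\nu^{-4},\qquad \zeta=\nu^{-20}.$$

### 2.2. States and their refinement

We describe partial knowledge of $H(x)$ by a set of candidates and a matrix bounding their differences. A *state of depth $j$* is a pair $(X,\Theta)$ with $\emptyset\ne X\subseteq\mathcal X$, $0\prec\Theta\preceq2I$, $\det\Theta=2^\mu\delta^j$, and

$$(H-H')^T(H-H')+\Theta_*\preceq(1+\delta)^j\,\Theta\qquad(H,H'\in X).\tag{6}$$

By (H1), $(\mathcal X,2I)$ is a state of depth zero.

**LEMMA 2.1.** *Every state has depth $j\le J:=3m\log\Lambda/\log\nu$, and $(1+\delta)^j\le2$. For $H,H'\in X$,*

$$\|v\|_H\le\sqrt2\,\|v\|_{H,\Theta},\qquad \|v\|_{H,\Theta}\le3\|v\|_{H',\Theta}.\tag{7}$$

*Proof.* Taking determinants in (6) with $H=H'$ gives

$$\Lambda^{-2\mu}\le2^\mu\big[(1+\delta)^\mu\delta\big]^j\le2^\mu\nu^{-2j}.$$

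Hence $j\le J\le\nu^2$, and so $(1+\delta)^j\le2$. Now (7) follows from (6) and the triangle inequality. □

Let $\mathcal M$ be a subspace of $\mathcal Q$. A map $H\in X$ is *exposed* by $\mathcal M$ in the state $(X,\Theta)$ if $\mathcal M$ has a $k$-dimensional subspace on which

$$\|Q\|_H\le\zeta\|Q\|_{H,\Theta}.\tag{8}$$

The next lemma is the main step. It shows that a short message improves our knowledge of any exposed map.

**LEMMA 2.2.** *Let $(X,\Theta)$ have depth $j$, and let $\dim\mathcal M\le r$. The exposed maps can be partitioned into at most $\nu^{14m\ell}$ sets $X'$, each belonging to a state $(X',\Theta')$ of depth $j+1$ with $\delta\Theta\preceq\Theta'\preceq\Theta$.*

*Proof.* Fix $H_0\in X$. Use $(\Theta^{1/2}g,\,h-H_0g,\,e)$ as new coordinates, again written $(g,h,e)$. Then $\|\cdot\|_{H_0,\Theta}$ is the standard norm, and

$$\|v\|_H^2=\|Fg\|_F^2+\|h-\Delta_Hg\|_F^2+\|e\|^2,$$

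where $F=\Theta_*^{1/2}\Theta^{-1/2}$ and $\Delta_H=(H-H_0)\Theta^{-1/2}$. By (6), $\|\Delta_H\|\le\sqrt2$.

Let $\mathcal L_0$ be spanned by the right singular vectors of $F$ with singular values at most $\xi$. Define

$$Y_H=\{(g,\Delta_Hg,0):\text{ the columns of }g\text{ lie in }\mathcal L_0\},$$

$$\mathcal Y_H=\operatorname{span}\{yv^T+vy^T:\ y\in Y_H,\ v\in\mathcal V\}.$$

The component of $g$ orthogonal to $\mathcal L_0$ has norm at most $\xi^{-1}\|Fg\|_F$. It follows that $\operatorname{dist}(v,Y_H)\le3\xi^{-1}\|v\|_H$. The seminorm $\operatorname{dist}(v,Y_H)$ induces the seminorm $\operatorname{dist}(Q,\mathcal Y_H)$. By (3) and (7), every $Q$ satisfying (8) therefore has

$$\operatorname{dist}(Q,\mathcal Y_H)\le81\xi^{-2}\zeta\,\|Q\|_F.\tag{9}$$

We claim that for any exposed $H_1,\dots,H_\ell$, with repetitions allowed, there are an index $i$ and a unit vector $g\in\mathcal L_0$ such that

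$$\operatorname{dist}\Big(\Delta_{H_i}g,\ \sum_{i'\ne i}\Delta_{H_{i'}}\mathcal L_0\Big)\le\sqrt\ell\,\xi.\tag{10}$$

Suppose not. Then $\|\sum_i\Delta_{H_i}g_i\|^2\ge\xi^2\sum_i\|g_i\|^2$ for all $g_i\in\mathcal L_0$. Apply this column by column. On matrices with columns in $\mathcal L_0$, the map

$$(g_1,\dots,g_\ell)\mapsto\sum_i(g_i,\Delta_{H_i}g_i,0)$$

then has all its singular values in $[\xi,\sqrt{3\ell}\,]$.

Change the inner product of $\mathcal V$ on the range of this map so that the map becomes an isometry, and leave the orthogonal complement unchanged. The spaces $Y_{H_i}$ are now mutually orthogonal. By (3), the relative distance in (9) becomes at most $243\ell\xi^{-4}\zeta\le1/2$.

In the new inner product, let $\Pi_i$ and $\Pi$ be the orthogonal projectors onto $\mathcal Y_{H_i}$ and $\mathcal M$. Since $H_i$ is exposed, $\operatorname{tr}(\Pi_i\Pi)\ge3k/4$.

Choose an orthonormal basis of $\mathcal V$ containing a basis of each $Y_{H_i}$. The symmetric products of basis vectors are orthogonal. Each $\mathcal Y_{H_i}$ is spanned by some of them, and each product lies in at most two of the $\mathcal Y_{H_i}$. Thus $\sum_i\Pi_i\preceq2I$, which gives $3k\ell/4\le2r$. This contradicts $\ell>4r/k$ and proves the claim.

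Now take any nonempty set of exposed maps, and draw $H_1,\dots,H_\ell$ from it independently and uniformly. By symmetry, (10) holds with $i=\ell$ with probability at least $1/\ell$. Hence one subspace $U\subseteq\mathcal H$ of dimension at most $\mu(\ell-1)$ serves at least a fraction $1/\ell$ of the set, in the sense that

$$\operatorname{dist}(\Delta_Hg,U)\le\sqrt\ell\,\xi\quad\text{for some unit }g\in\mathcal L_0\text{ depending on }H.$$

Remove the maps that are served and repeat. By (H1), at most $\ell\nu^2+1\le\nu^4$ subspaces serve all the exposed maps.

For each exposed $H$, round its vector $g$ to a point $g_0$ of a $\xi$-net of the unit sphere of $\mathcal L_0$. Round the projection of $\Delta_Hg$ onto $U$ to a point $u_0$ of a $\xi$-net of the ball of radius 2 in $U$. Then

$$\|\Delta_Hg_0-u_0\|\le(\sqrt\ell+3)\xi.$$

Group the maps according to $(U,g_0,u_0)$. The number of groups is at most $\nu^4(5/\xi)^{\mu\ell}\le\nu^{14m\ell}$.

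Let $H$ and $H'$ belong to one group, and put $|g|^2=\|(\Delta_H-\Delta_{H'})g\|^2+\|Fg\|^2$. Then $|g_0|\le\nu\xi=\delta$, while (6) gives $|g|^2\le(1+\delta)^j\|g\|^2$ for all $g$. For $g'\perp g_0$, the Cauchy–Schwarz inequality yields

$$|tg_0+g'|^2\le(1+\delta)^j(\delta|t|+\|g'\|)^2\le(1+\delta)^{j+1}(\delta t^2+\|g'\|^2).$$

Therefore $\Theta'=\Theta^{1/2}\big(I-(1-\delta)g_0g_0^T\big)\Theta^{1/2}$ has the required properties. □

For each state and each possible set of exposed maps, fix one numbered partition of this kind, together with its matrices $\Theta'$. Also fix a base point in each set $X$. Only finitely many states can be reached from $(\mathcal X,2I)$, so all the choices below are Borel.

### 2.3. A bound on the information obtained

Fix $H\in\mathcal X$ and linearly independent $Q_1,\dots,Q_r\in\mathcal Q$. Let $\mathcal M_t=\operatorname{span}(Q_1,\dots,Q_t)$, with $\mathcal M_0=\{0\}$.

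We define a walk through the states, starting at $(\mathcal X,2I)$. At time $t=1,\dots,r$, as long as $H$ is exposed by $\mathcal M_t$, pass to the state of Lemma 2.2 that contains $H$. By Lemma 2.1 there are at most $J$ moves in all. Let $(X_t,\Theta_t)$ be the state reached at time $t$, and let $H_t$ be its base point.

Denote the distance from $Q_t$ to $\mathcal M_{t-1}$ by $\sigma_t$ in the norm $\|\cdot\|_H$, and by $\hat\sigma_t$ in the norm $\|\cdot\|_{H_t,\Theta_t}$.

**LEMMA 2.3.** *We have $\prod_{t=1}^r\hat\sigma_t/\sigma_t\le\nu^{21r}\Lambda^{12km}$.*

*Proof.* Let $d_t$ be the same distance in the norm $\|\cdot\|_{H,\Theta_t}$. By (3) and (7), $\hat\sigma_t\le9d_t$.

Let $\lambda_1(\Theta,t)\ge\dots\ge\lambda_t(\Theta,t)$ be the eigenvalues of the form $\|Q\|_{H,\Theta}^2$ relative to $\|Q\|_H^2$ on $\mathcal M_t$. Writing squared distances as quotients of Gram determinants gives

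$$\frac{d_t^2}{\sigma_t^2}=\frac{\prod_i\lambda_i(\Theta_t,t)}{\prod_i\lambda_i(\Theta_t,t-1)}.$$

Put $\Psi(\Theta,t)=\sum_i\log_+\big(\zeta^2\lambda_i(\Theta,t)\big)$, and use the identity

$$\log\lambda=\log_+(\zeta^2\lambda)+\log\min(\lambda,\zeta^{-2}).$$

By interlacing, $\lambda_{i+1}(\Theta,t)\le\lambda_i(\Theta,t-1)$. Consequently

$$\log(d_t^2/\sigma_t^2)\le\log\zeta^{-2}+\Psi(\Theta_t,t)-\Psi(\Theta_t,t-1).$$

The sum over $t$ of the terms involving $\Psi$ is

$$\Psi(\Theta_r,r)+\sum_{t<r}\big[\Psi(\Theta_t,t)-\Psi(\Theta_{t+1},t)\big].$$

The map $H$ is not exposed by $\mathcal M_t$ in the state $(X_t,\Theta_t)$, so $\Psi(\Theta_t,t)$ has fewer than $k$ nonzero terms. By (3), every eigenvalue is at most $4\Lambda^4$, and one move of the walk reduces it by a factor of at most $\delta^{-2}$. The displayed sum is therefore at most

$$k\log(4\Lambda^4)+kJ\log\delta^{-2}\le24km\log\Lambda.$$

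Since $9\zeta^{-1}\le\nu^{21}$, the lemma follows. □

**THEOREM 2.4.** *Assume (H1)–(H3), and let $0\le r\le\nu^2$. Suppose that after $r$ queries an observer selects, in a jointly Borel way, a set $E$ of parameters that always satisfies $\mathsf P(E)\le\vartheta$. Then*

$$\Pr\big(x\in E,\ \|W\|_F\le N^2\big)\le\vartheta\,\nu^{Cr}\Lambda^{C(m^{3/2}r^{1/2}+m^2)},\tag{11}$$

*where $C$ depends only on $B$.*

*Proof.* By (H3), the restriction of $\Gamma$ to $\mathcal Q_0$ is independent of $x$. Condition on it. The case $r=0$ is then immediate.

Subtracting known values and replacing redundant queries, we may assume that $r\le\dim\mathcal Q$ and that the queries $Q_t$ are linearly independent elements of $\mathcal Q$. Each $Q_t$ is a function of the earlier answers $a_1,\dots,a_{t-1}$. Thus every pair $(x,a)$ with $a\in\mathbb R^r$ determines a walk with $H=H(x)$.

Given $x$ and the earlier answers, $a_t$ is Gaussian. Its standard deviation is $N^{-4}$ times the Frobenius distance from $\tau_xQ_t\tau_x^T$ to $\tau_x(\mathcal Q_0+\mathcal M_{t-1})\tau_x^T$. By (H2), (3), and the orthogonality of $\mathcal Q_0$ and $\mathcal Q$, this is at least $\nu^{-6B}\sigma_t$. The conditional density of the answers therefore satisfies

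$$\varrho(a\mid x)\le\prod_{t=1}^r\nu^{6B}/\sigma_t.\tag{12}$$

The *code* of a walk lists, for each move, its time and the number of the chosen part. The number of possible codes is at most

$$(1+r\nu^{14m\ell})^J\le\Lambda^{51m^2\ell}.\tag{13}$$

A code and the answers $a_1,\dots,a_{t-1}$ determine the state at time $t$ without reference to $x$. For an arbitrary code, we ignore any instruction that refers to a nonexistent part.

Fix a code $\gamma$. Project $Q_t$ orthogonally onto $\mathcal M_{t-1}$ in the norm $\|\cdot\|_{H_t,\Theta_t}$. Write the projection as a combination of the earlier queries, and let $\hat a_t$ be the same combination of the earlier answers. Let $\chi_\gamma$ be the probability density on $\mathbb R^r$ under which each $a_t$, given its predecessors, is uniform on the interval

$$|a_t-\hat a_t|\le\nu^{3B+1}\hat\sigma_t.\tag{14}$$

If $\|W\|_F\le N^2$, then (H2) and (7) give, along the actual walk,

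$$|\Gamma(Q)|\le2N\nu^{2B}\|Q\|_{H(x)}\le\nu^{3B+1}\|Q\|_{H_t,\Theta_t}.$$

So the actual answers satisfy (14) for the actual code. For every pair $(x,a)$ with this property, (12) and Lemma 2.3 imply

$$\varrho(a\mid x)\le(2\nu^{9B+22})^r\Lambda^{12km}\sum_\gamma\chi_\gamma(a).$$

The right-hand side does not depend on $x$. Integrate first over $x\in E(a)$ and then over $a$. By (13), the probability in (11) is at most

$$\vartheta\,(2\nu^{9B+22})^r\Lambda^{12km+51m^2\ell}.$$

Finally, $km\le m^{3/2}r^{1/2}+m$ and $m^2\ell\le4m^{3/2}r^{1/2}+m^2$. □

## 3. Results for weighted cyclic matrices

We now construct matrices for which the norm of a polynomial has the form (4). Let $s$, $m\ge1$, and $n\ge2$ be integers, and let $\beta>1$ and $0<\varepsilon\le1/4$. Put

$$\Lambda=\beta^m,\qquad\rho=\Lambda^{-0.6},\qquad\alpha=\min(1,\log\beta),\qquad\nu=ns+\lceil\log\Lambda\rceil.$$

Throughout §§3 and 4 we assume that

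$$m^2\le c_0\alpha s,\qquad\Lambda\ge\nu^{C_0}\varepsilon^{-20n},\tag{15}$$

where $c_0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant. In particular, $s\ge8m$ and $\nu\ge100$.

We write $a\lesssim b$ if $a\le\nu^Cb$ for an absolute constant $C$ independent of $c_0$ and $C_0$. We write $a\asymp b$ if also $b\lesssim a$.

The parameter is a real polynomial $x(z)=\sum_{i=2m}^{s-2m}x_iz^i$. It has $d=s-4m+1\ge s/2$ coefficients. Its law $\mathsf P$ is uniform on the Euclidean ball $\|x\|\le\rho$. Define

$$\pi_x(z)=(1-z^s)/\varepsilon+x(z).$$

The space $V=\operatorname{span}\{z^i:-m\le i<ns-m\}$ is a system of representatives for the Laurent polynomials modulo $\pi_x^n$. It has the basis

$$z^i\pi_x^j,\qquad-m\le i<s-m,\quad0\le j<n.\tag{16}$$

Let $c^x(f)$ be the coordinate vector of $f\in V$ in this basis, and let $e_{ij}$ be the coordinate unit vectors, with $e_{in}=0$.

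Let $Z_x$ be the matrix of multiplication by $z$ modulo $\pi_x^n$. It maps $e_{ij}$ to $e_{i+1,j}$ for $i<s-m-1$. Since $z^s=1-\varepsilon\pi_x+\varepsilon x$, we also have

$$Z_xe_{s-m-1,j}=e_{-m,j}-\varepsilon e_{-m,j+1}+\varepsilon\sum_ix_ie_{i-m,j}.\tag{17}$$

Define

$$w_i=\beta^{\min(|i|,m)},\qquad De_{ij}=w_ie_{ij},\qquad C_x=DZ_xD^{-1},\qquad Te_{ij}=e_{i,j+1}.$$

**LEMMA 3.1.** *We have*

$$\pi_x(C_x)=T,\qquad\operatorname{cond}(C_x)\le\beta^2\,\frac{1+2\varepsilon}{1-2\varepsilon}.$$

*For $-m\le i<s-m$ we also have $\|C_x^i\|\le2w_i$ and $\|Z_x^i-Z_0^i\|\lesssim\rho$.*

*Proof.* Multiplication by $\pi_x$ has the matrix $T$, which commutes with $D$. This proves the first identity.

Every index in (17) has weight $\Lambda$. Hence $C_x=(I+S_x)P$, where $P$ is a cyclic shift in $i$ with weights between $\beta^{-1}$ and $\beta$, and where $\|S_x\|\le2\varepsilon$ and $\|S_x-S_0\|\le\rho$. This gives the bound on the condition number. It also gives $\|C_x^{\pm1}-C_0^{\pm1}\|\le4\beta\rho$.

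For $|i|\le s$, the matrix $Z_0^i$ is a block permutation with blocks $I$ or $(I-\varepsilon T)^{\pm1}$. Thus $\|C_0^i\|\le\frac43\beta^{|i|}$. Expanding the powers of $C_x^{\pm1}$ around $C_0^{\pm1}$ gives

$$\|C_x^i-C_0^i\|\le\tfrac43\beta^{|i|}\big[(1+6\rho)^s-1\big]\lesssim\rho\beta^{|i|}.$$

The same calculation with unit weights gives $\|Z_x^i-Z_0^i\|\lesssim\rho$. Therefore $\|C_x^i\|\le2\beta^{|i|}$, and also $\|C_x^i\|\le\Lambda\|Z_x^i\|\le2\Lambda$. □

Thus $\varepsilon\pi_x$ has degree $s$, takes the value 1 at zero, and has norm at most $\varepsilon$ at $C_x$.

To estimate all other polynomials, take the monomials to be orthonormal and set

$$\mathcal L=\operatorname{span}\{z^i:|i|<m\},\qquad\mathcal H=\operatorname{span}\{z^i:\ i=-m\ \text{ or }\ m\le i<s-m\}.$$

Let $D$ act on these spaces by $Dz^i=w_iz^i$, so that $D=\Lambda I$ on $\mathcal H$. Multiplication by $x$ is a map $H_x:\mathcal L\to\mathcal H$ of norm at most $\sqrt s\,\|x\|$. Every $f\in V$ has a unique expansion, independent of $x$,

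$$f=\sum_{j=0}^{n-1}(g_j+h_j)\pi_0^j,\qquad g_j\in\mathcal L,\quad h_j\in\mathcal H.\tag{18}$$

**LEMMA 3.2.** *For $f\in V$ we have $\|Dc^x(f)\|\le\|f(C_x)\|_F$ and $\|c^0(f)-c^x(f)\|\lesssim\rho\|c^x(f)\|$. Moreover, $\|f(C_x)\|_F\asymp\Lambda\,\mathcal N_x(f)$, where*

$$\mathcal N_x(f)^2=\sum_{j=0}^{n-1}\|\Lambda^{-1}Dg_j\|^2+\sum_{j=1}^{n-1}\|h_{j-1}-jxg_j\|^2+\|h_{n-1}\|^2.$$

*Proof.* We have $f(C_x)e_{00}=Dc^x(f)$ and $f(C_x)=\sum_{i,j}c^x_{ij}(f)\,C_x^iT^j$. By Lemma 3.1,

$$\|Dc^x(f)\|\le\|f(C_x)\|_F\lesssim\|Dc^x(f)\|.$$

Next expand

$$z^i\pi_x^j=\sum_l\binom jl z^ix^l\pi_0^{j-l}.$$

Each product $z^ix^l\pi_0^{j-l}$ lies in $V$. Its coordinate vector for the parameter zero is $x(Z_0)^le_{i,j-l}$, and $\|x(Z_0)\|\le2\sqrt s\,\rho$. Hence

$$c^0(f)=(I+X_1+X_2)\,c^x(f),\qquad\|X_1\|\lesssim\rho,\quad\|X_2\|\lesssim\rho^2,$$

where $X_1$ represents the map $z^i\pi_0^j\mapsto jxz^i\pi_0^{j-1}$. This proves the second assertion.

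The inverse of $I+X_1+X_2$ differs from $I-X_1$ by a matrix of norm $\lesssim\rho^2$. Therefore $\Lambda^{-1}Dc^x(f)$ has the components

$$\Lambda^{-1}Dg_j,\qquad h_{j-1}-jxg_j,\qquad h_{n-1},$$

up to an error of norm $\lesssim\rho\max_j\|h_j\|+\rho^2\max_j\|g_j\|$.

Now $\|g_j\|\le\Lambda\mathcal N_x(f)$ and $\|h_j\|\lesssim(1+\rho\Lambda)\mathcal N_x(f)$. The error is thus $\lesssim\Lambda^{-0.2}\mathcal N_x(f)$, and by (15) it is at most $\mathcal N_x(f)/2$. □

We next show that a fixed polynomial is useful for very few parameters. We use the trigonometric Remez inequality [2, §5.1]. It states that there is an absolute constant $C_R$ with the following property. If a real trigonometric polynomial of degree at most $l$ has modulus at most 1 outside a subset of a period of measure at most $\sigma\le\pi/2$, then its modulus is everywhere at most $e^{C_Rl\sigma}$.

**THEOREM 3.3.** *Let $f\in V$ be a polynomial with $f(0)=1$, and let*

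$$E_f=\{x:\ \|x\|\le\rho,\ \|f(C_x)\|_F^2\le ns/3\}.$$

*Then $\mathsf P(E_f)\le\Lambda^{-c_1\alpha s}$ for an absolute constant $c_1>0$.*

*Proof.* Suppose that $x\in E_f$, and write $c=c^0(f)$. Lemma 3.2 gives $\|c^x(f)\|\lesssim1$ and $\|c-c^x(f)\|\lesssim\rho$.

For the indices in (16), the trace of $Z_0^iT^j$ is $ns$ if $i=j=0$ and is zero otherwise. By Lemma 3.1,

$$|\operatorname{tr}f(C_x)-ns\,c_{00}|\lesssim\rho.$$

Since $|\operatorname{tr}f(C_x)|\le ns/\sqrt3$, it follows that $|c_{00}|\le2/3$.

The constant term of (18) is $\sum_jc_{0j}\varepsilon^{-j}=1$. Hence $\|g_j\|\ge\varepsilon^n/n$ for some $j\ge1$. Fix such an index, which depends only on $f$, and put

$$g=g_j/\|g_j\|,\qquad h=h_{j-1}/(j\|g_j\|).$$

For $x\in E_f$, Lemma 3.2 gives $\|xg-h\|\lesssim\Lambda^{-1}\varepsilon^{-n}$. By (15),

$$\|xg-h\|\le\Lambda^{-0.9}\qquad(x\in E_f).\tag{19}$$

The trigonometric polynomial $|g(e^{\mathrm i\theta})|^2$ has degree less than $2m$ and mean 1. Take $\sigma=c_2\alpha$, with an absolute constant $c_2\le1$ so small that $2C_Rm\sigma<0.2\log\Lambda$. By the Remez inequality, the set where $|g|>\Lambda^{-0.1}$ has measure greater than $\sigma$.

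This set consists of at most $2m$ arcs. The set $\Omega$ of $d$th roots of unity that it contains is closed under conjugation. If $c_0$ is small enough, then

$$|\Omega|\ge\frac{\sigma d}{2\pi}-2m\ge\frac{c_2\alpha s}{20}.$$

For $x,x'\in E_f$ and $\omega\in\Omega$, (19) gives $|(x-x')(\omega)|\le2\sqrt s\,\Lambda^{-0.8}$. The polynomials $x$ have $d$ consecutive exponents, so the discrete Parseval identity applies. It shows that the orthogonal projection of $E_f$ onto a certain real subspace of dimension $|\Omega|$ lies in a ball of radius $2\sqrt s\,\Lambda^{-0.2}\rho$.

An $l$-dimensional marginal of the uniform law on the unit ball of $\mathbb R^d$ has density at most $d^{l/2}$. Therefore

$$\mathsf P(E_f)\le(4s\Lambda^{-0.2})^{|\Omega|}\le\Lambda^{-0.1|\Omega|}.$$

Take $c_1=c_2/200$. □

## 4. Hard matrices for general methods

Both main theorems are cases of the following result.

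**THEOREM 4.1.** *Assume (15). There is a random real matrix $A$ of order $N\le\nu^{14}$ that always satisfies*

$$\varphi_s(A)\le2\varepsilon,\qquad\operatorname{cond}(A)\le\Big(1+\frac1s\Big)\beta^2\,\frac{1+2\varepsilon}{1-2\varepsilon},\tag{20}$$

*and has the following property. For each $b\ne0$, every $(M,r)$-method with*

$$M\le(n-1)s,\qquad r\le c_0\min\Big\{\frac{\alpha^2s^2}{m^3},\ \frac{\alpha s\log\Lambda}{\log\nu}\Big\}\tag{21}$$

*succeeds with probability at most $1/s$.*

*Proof.* We construct $A$ and then turn the method into an observer in the sense of §2.

*Step 1: Construct the matrix.* Put $R=\nu^{13}$ and $N=nsR$. Identify $\mathbb R^N$ with the $ns\times R$ matrices, and let $\hat C_x$ be left multiplication by $C_x$.

Draw independently $x\sim\mathsf P$, a Gaussian symmetric matrix $W$ as in §2.1, and a Haar orthogonal matrix $U$. Let $G=I+N^{-4}W$ if $\|W\|_F\le N^2$, and let $G=I$ otherwise. By Markov's inequality the second case has probability at most $N^{-2}$. Define

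$$A=UA'U^T,\qquad A'=G^{1/2}\hat C_xG^{-1/2}.$$

Since $\|G-I\|_F\le N^{-2}$, Lemma 3.1 gives (20).

*Step 2: Remove the adaptive choice of auxiliary vectors.* Fix the seed, so that the method is deterministic. Its lists, together with $b$, contain at most $(2r+1)(M+1)+1\le K:=\nu^4$ vectors.

Orthonormalize these vectors in order of appearance, starting with $b$. Whenever one depends on its predecessors, adjoin a new orthogonal unit vector by a fixed rule. Pad the sequence to obtain $q_1,\dots,q_K$, and let $\tilde q_l=U^Tq_l$.

Each named vector has the form $\sum_lf_l(A)q_l$, with polynomials known to the method. Moreover,

$$\langle f(A)q_l,f'(A)q_{l'}\rangle=\langle f(A')\tilde q_l,f'(A')\tilde q_{l'}\rangle.$$

Condition on $x$, $W$, and $\tilde q_1,\dots,\tilde q_l$. These data determine all answers received before $q_{l+1}$ is chosen, and hence they determine $q_1,\dots,q_{l+1}$. By induction, $U$ is conditionally uniform among the orthogonal matrices with $U\tilde q_i=q_i$ for $i\le l$. So $\tilde q_{l+1}$ is uniform on the unit sphere orthogonal to its predecessors.

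Thus $(\tilde q_l)$ is a uniform orthonormal frame independent of $(x,W)$. The answers and the event of success are functions of $x$, $W$, and this frame.

*Step 3: Pass to Gaussian vectors.* We may generate the frame by orthonormalizing $G^{1/2}\eta_1,\dots,G^{1/2}\eta_K$. Here the $\eta_l$ are, given $(x,W)$, independent centered Gaussian vectors with covariance $G^{-1}$.

Replace the $\eta_l$ by standard Gaussian vectors independent of $(x,W)$. The relative entropy between the two conditional laws is at most $K\|G-I\|_F^2$. By Pinsker's inequality, the probability of success changes by at most $\nu^{-2}$.

Stack the matrices $\eta_l$ into a $Kns\times R$ matrix $\eta$. Then $\mathbb E\|R^{-1}\eta\eta^T-I\|_F^2\le2\nu^{-3}$. Hence, except with probability $2\nu^{-2}$,

$$0.9\sum_l\|F_l\|_F^2\le\frac1R\Big\|\sum_lF_l\eta_l\Big\|_F^2\le1.1\sum_l\|F_l\|_F^2\tag{22}$$

for all $ns\times ns$ matrices $F_l$. Fix an $\eta$ satisfying (22).

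Give the method the numbers $\langle\eta_l,G\eta_{l'}\rangle$ free of charge. They determine the coefficients of the orthonormalization. The method can therefore express each of its vectors, after the rotation by $U^T$, as

$$G^{1/2}\sum_lf_l(C_x)\eta_l\tag{23}$$

with known polynomials $f_l$. This includes the final residual. All these polynomials belong to $V$, because $M+1<ns-m$.

*Step 4: Verify (H1)–(H3).* Let $\mathcal V=V^K$, and let $\mathcal V_0$ consist of the tuples of constants. Expand each entry of $v=(f_1,\dots,f_K)$ as in (18), and form $(g,h,e)$ as follows.

* The columns of $g$ are the vectors $jg_j$, $1\le j<n$, from all $K$ entries.
* The columns of $h$ are the corresponding vectors $h_{j-1}$.
* The vector $e$ lists all the $\Lambda^{-1}Dg_0$ and $h_{n-1}$.

These coordinates do not depend on $x$. Set $\Theta_*=\Lambda^{-2}D^2$ on $\mathcal L$, and

$$\tau_xv=\Lambda^{-1}R^{-1/2}\sum_lf_l(C_x)\eta_l.$$

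Condition (H3) is clear. Lemma 3.2 and (22) give $\|\tau_xv\|\asymp\|v\|_{H_x}$.

Round $x$ to a point $\bar x$ of a $(\sqrt s\,\Lambda)^{-1}$-net of the parameter ball with at most $\Lambda^s$ points, and put $H(x)=H_{\bar x}$. Then (H1) holds. Since $\|H_x-H_{\bar x}\|\le\Lambda^{-1}$, the norms $\|\cdot\|_{H_x}$ and $\|\cdot\|_{H(x)}$ differ by a factor of at most 2. Thus (H2) holds with an absolute constant $B$.

Suppose that $\|W\|_F\le N^2$. The inner product of two vectors (23), with tuples $v$ and $v'$, is then a known multiple of $\Gamma(vv'^T+v'v^T)$. The free numbers of Step 3 amount to the restriction of $\Gamma$ to $\mathcal Q_0$. On this event the method therefore coincides with an observer making $r$ queries. We let the observer use fixed default choices if the free numbers do not form a positive definite matrix.

*Step 5: Bound the probability of success.* Rescale so that $b$ corresponds to $G^{1/2}\eta_1$. In the representation (23) of $b-Au$ we then have $f_1(0)=1$. If the method succeeds, (22) and $\|G-I\|\le0.01$ give

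$$\|f_1(C_x)\|_F^2\le\frac14\cdot\frac{1.1\cdot1.01}{0.9\cdot0.99}\,ns\le\frac{ns}3.$$

So $x\in E_{f_1}$, and this set is determined by the observer's data.

Apply Theorem 2.4 with $\vartheta=\Lambda^{-c_1\alpha s}$, as Theorem 3.3 allows. By (15) and (21), the logarithm of the right-hand side of (11) is at most

$$\big[-c_1+C(2c_0+\sqrt{c_0})\big]\,\alpha s\log\Lambda.$$

For small $c_0$ and large $C_0$ this is at most $-2\log\nu$. Adding the exceptional probabilities of Steps 1 and 3 bounds the probability of success by $5\nu^{-2}\le1/s$. □

*Proof of Theorem 1.1.* Put $L=M\log(2/\epsilon)$, and take

$$m=1,\qquad\varepsilon=\epsilon/2,\qquad n=\lceil M/s\rceil+1,\qquad\log\beta=60\,(s\log L+L/s).$$

Then $\alpha=1$ and $n\le3M/s$, so $20n\log(1/\varepsilon)\le60L/s$. For large $s$ we also have $\nu\le L^3$. Hence (15) holds, and $\log\Lambda/\log\nu\ge s$. The restriction on $r$ in (21) becomes $r\le c_0s^2$, and $N\le\nu^{14}\le L^{42}$. □

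*Proof of Theorem 1.2.* Let $\beta=\kappa^{1/4}$. Fix $0<\varepsilon\le\epsilon/2$ with $(1+2\varepsilon)/(1-2\varepsilon)\le\kappa^{1/4}$, and take

$$m=\lfloor(s\log s)^{1/4}\rfloor,\qquad n=\Big\lfloor\frac{m\log\beta}{40\log(1/\varepsilon)}\Big\rfloor.$$

Then $\nu=O(s^{5/4}(\log s)^{1/4})$. For large $s$ we have $n\ge2$ and $N\le s^{18}$, assumption (15) holds, and (20) gives $\operatorname{cond}(A)\le\kappa$.

Both terms of the minimum in (21) are of order $s^{5/4}(\log s)^{-3/4}$. The bound $(n-1)s$ on $M$ is of the larger order $s^{5/4}(\log s)^{1/4}$. □

## 5. Observations and open questions

1. The examples of [7] and [18] separate GMRES from polynomial preconditioning because no good polynomial of the given degree exists. The obstruction here is of a different kind. Each of our matrices has an excellent polynomial preconditioner, and the whole cost lies in finding it.

2. Consider a method in our model that uses a bounded number of matrix-vector products and inner products per step, as short recurrences do. By Theorem 1.1 with $M=s^2$, it needs order $s^2$ steps on some systems for which GMRES needs $s$. Random shadow vectors and unlimited storage do not change this.

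3. Theorem 1.2 excludes any guarantee, within the model, of $s$ times a power of $\log(sN)$ operations for matrices with $\varphi_s(A)\le\epsilon$ and $\operatorname{cond}(A)\le1.01$. The hypothesis $\kappa>1$ is necessary, since $O(s)$ operations suffice for multiples of orthogonal matrices. The exclusion of $A^T$ is also necessary in that theorem, since conjugate gradients on the normal equations halves the residual in $O(\kappa)$ steps.

4. The bounds count the scalars that a method extracts from its vectors. They do not count floating point operations or synchronization points. A structured sketch, for example, can evaluate many inner products at once.

5. We do not know the correct exponent for bounded condition number. It lies between $5/4$ and 2. We also do not know whether a quadratic bound on the total number of operations holds for ill-conditioned matrices when products with $A^T$ are allowed.

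6. The authors of [7] call for practical tests of convergence. Our proof concerns solving (1) and finding the polynomial. It remains open whether order $s^2$ inner products are needed merely to distinguish $\varphi_s(A)\le\epsilon$ from $\varphi_s(A)=1$.

## 6. Conclusions

Among adaptive randomized transpose-free methods that observe vectors through inner products, GMRES uses the optimal order of inner products in the worst case. This holds even when a polynomial preconditioner of the same degree is known to exist, and for any prescribed budget of matrix-vector products. The quadratic bound uses very ill-conditioned matrices. For nearly orthogonal matrices we have proved a weaker bound on the total number of operations, which still exceeds $s$ by a power of $s$.
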